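# Beyond Fixed Grids: The Optimal CVaR Bias of Finite-Dimensional Q-Edges in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive Monte-Carlo Tree Search (MCTS) with bounded memory must compress the samples at each Q-edge. The CATSO planner of Trinh et al. (2026) uses a histogram with about $N$ cells. Its guarantee for conditional value-at-risk (CVaR) at level $\tau$ includes a bias $O(1/(\tau N))$. We determine how small this bias can be when the histogram is replaced by any $N$ feature averages and any decoder. Uniformly over $N\ge1$ and $\tau\le1/2$, the answer is

$$\Theta\!\left(\frac{\log\big(1+1/(\tau N^{\alpha})\big)}{N\log(1/\tau)}\right),$$

with $\alpha=1/2$ for deterministic features and $\alpha=1$ for random features. The matching constructions are explicit. The lower bound extends to all continuous summaries of the empirical law that accept weighted online updates. Thus, for $\tau=N^{-a}$, histograms are order-optimal exactly when $a>\alpha$. Inside MCTS, the deterministic construction has root error $O(n^{-1/2})$ plus the optimal bias, up to a depth factor.

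## 1 Introduction

MCTS keeps a small record at every edge of its search tree. For expected return, a count and a running mean are enough. For tail risk, Trinh et al. [1] propose CATSO, which records a histogram of backed-up samples on a grid of mesh $\Delta_N\asymp1/N$. Their bound on its nested-CVaR root error is $O(n^{-1/2})+O(\Delta_N/\tau)$. More rollouts reduce only the first term, so the second determines the memory needed for a given accuracy.

A small example shows the difficulty. Let one action pay $t$, and let another pay $t-d$ or $t+d$ with equal probability, with all three values in one cell. The histograms agree, and they still agree if each cell also stores its mean. Yet for $\tau\le1/2$ the CVaRs differ by $d$, which can be of order $1/N$. This suggests that $N$ numbers cannot give accuracy better than $1/N$.

We show that this conclusion holds only for sufficiently small $\tau$. Otherwise, an edge does better by superposing pieces of a much finer histogram in the same $N$ coordinates. The pieces interfere with one another, but at most $\tau$ of the mass lies below the relevant quantile. Interference from that side can therefore be amplified in exchange for less interference from the other side. A determinant argument shows that this exchange is optimal.

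The paper makes four contributions:

- We prove lower bounds on the CVaR bias of arbitrary deterministic and random features, sharp in both $N$ and $\tau$.
- We construct explicit features that attain both bounds.
- We extend the lower bounds to continuous nonlinear summaries that can be updated online.
- We give a nested-CVaR planner with the optimal deterministic bias, up to a depth factor, whose $n^{-1/2}$ term has a constant independent of $N$.

The summaries studied here share a property with fixed-grid CATSO: they do not depend on the order of the samples. Feature sums can also be merged across workers, and old samples can be subtracted from them. Order-dependent methods, such as the capped particle planner PATSO of [1], fall outside our lower bounds.

## 2 Related Work

**Distributional planning and finite statistics.** Our planner takes its target and visit-weighted backup from [1], and its polynomial bonus from Shah et al. [2]. Rowland et al. [3] study which finite sets of statistics support distributional dynamic programming, and Wenliang et al. [4] develop Bellman operators on general feature averages. We ask a different question: which features best preserve CVaR?

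**Widths and hinge sketches.** CVaR is determined by the expectations of the hinges $(\eta-x)_+$, and for these our two exponents have precedents. Gluskin [5] showed that the Kolmogorov $N$-width of $W_1^2$ in the uniform norm has order $N^{-3/2}$. Andoni et al. [6] showed that evaluating a hinge sum on a stream to accuracy $\varepsilon$ takes space about $\varepsilon^{-1/2}$, using a data-dependent partition for the upper bound.

Combining [5] with histograms gives the bias bound $O(\min\{1/N,\ 1/(\tau N^{3/2})\})$. We improve it by a factor as large as $\log(1/\tau)$ and show that nothing further is possible. Lower bounds for uniform hinge approximation do not give this dependence on $\tau$, because a hard instance for CVaR may place only mass $\tau$ below the threshold.

**Linear sketching.** The dyadic decomposition and the one-sided hashing error in our random construction come from Count-Min [7]. Nelson et al. [8] use incoherent vectors for deterministic point queries. Megow et al. [9] combine such vectors with dyadic intervals to estimate distribution functions. Our addition is a geometric weighting of ordered blocks. The lower bound adapts the discounted elliptical potential from linear bandits [10]. The reduction from nonlinear to linear summaries is a continuous analogue of the one by Li et al. [11] for turnstile streams.

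## 3 Setting

**CVaR.** For a law $P$ with quantile function $F^{-1}$, let $\mathrm{CVaR}_\tau(P)=\tau^{-1}\int_0^\tau F^{-1}(u)\,du$. Unless stated otherwise, $0<\tau\le1/2$. Logarithms are natural, and $\asymp$ hides absolute constants.

**Sketches.** An *$N$-sketch* consists of a bounded Borel feature map $\phi:[0,1]\to\mathbb R^N$ and a Borel decoder $D:\mathbb R^N\to[0,1]$. It gives $P$ the score $D(P\phi)$, where $P\phi=\int\phi\,dP$. Its *bias* is

$$\sup_P\,|D(P\phi)-\mathrm{CVaR}_\tau(P)|,$$

with the supremum over all laws on $[0,1]$. Histograms, moments and Fourier features are examples. Apart from a prior whose weight tends to zero, a CATSO edge is a histogram sketch.

In a *random sketch*, $(\phi,D)$ depends jointly measurably on a seed. Its bias is $\sup_P\mathbb E|D(P\phi)-\mathrm{CVaR}_\tau(P)|$. We write $\mathcal B_{\rm det}(N,\tau)$ and $\mathcal B_{\rm ran}(N,\tau)$ for the infimal biases in the two classes.

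**Rates.** Throughout, $\alpha=1/2$ in the deterministic case and $\alpha=1$ in the random case. Set

$$\theta=\log\frac1\tau,\qquad \rho_\alpha(N,\tau)=\frac{\log(1+1/(\tau N^\alpha))}{N\theta},$$

$$y=\max\Big\{1,\log\frac1{\tau N^\alpha}\Big\},\qquad m_*=\frac{N\theta}{y},\qquad M_*=m_*\max\{1,\tau N^\alpha\}.$$

Lemma A.1 shows that $\rho_\alpha\asymp1/M_*$.

**Nested target.** We consider a tree of depth $H$ with finitely many actions and successors, rewards in $[0,1]$, discount $\gamma\in[0,1]$, and terminal value zero. The target is

$$Q(s,a)=\mathrm{CVaR}_\tau\big(r+\gamma V(s')\big),\qquad V(s)=\max_aQ(s,a).$$

Values at depth $h$ lie in $[0,R_h]$, where $R_h=\sum_{j=0}^{H-h-1}\gamma^j$.

## 4 Algorithms

We first build a sketch with $O(N)$ coordinates and then place it in a planner.

### 4.1 Dyadic Statistics

If $M_*<600$, the decoder returns $1/2$. Otherwise, let $M$ be the largest power of two not exceeding $M_*/300$. Round each sample $X$ down to a point $Y$ of the grid $\mathcal G=\{0,1/M,\dots,(M-1)/M\}$.

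Level $m\in\{2,4,\dots,M\}$ consists of the cells $I=[j/m,(j+1)/m)$ for $0\le j<m$. Let $e_I$ be the right endpoint of $I$, and put

$$a_I=\mathbb P(Y\in I),\qquad b_I=\mathbb E[m(e_I-Y)\mathbf 1\{Y\in I\}]\in[0,a_I].$$

For $\eta\in\mathcal G$, binary expansion partitions $[0,\eta)$ into a family $\mathcal I(\eta)$ with at most one cell per level. Each of these cells satisfies $0\le\eta-e_I<|I|$, and

$$J(\eta):=\mathbb E(\eta-Y)_+=\sum_{I\in\mathcal I(\eta)}\big[(\eta-e_I)a_I+|I|\,b_I\big].\tag{1}$$

### 4.2 Weighted Superposition

At level $m$, use Bertrand's postulate to choose an odd prime $p\in[d_m,2d_m]$, where

$$d_m=2N\min\{m/m_*,\,m_*/m\}^{1/2}+2\sqrt m.$$

Put $k=\lceil m/p\rceil\le p$ and $\lambda=\tau^{1/k}$. Write the index of cell $I$ as $j=w_Ip+u_I$, with $0\le w_I<k$ and $0\le u_I<p$. We call $w_I$ the *block* of $I$. Each cell receives a unit vector $v_I\in\mathbb C^p$:

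- **Deterministic case.** Set $v_I(z)=p^{-1/2}\exp\big(2\pi\mathrm i(w_Iz^2+u_Iz)/p\big)$ for $z\in\mathbb Z_p$.
- **Random case.** Let $v_I$ be the standard basis vector with index $u_I+\xi_{w_I}\bmod p$. The shifts $\xi_w$ are independent and uniform on $\mathbb Z_p$.

For each level the sketch stores

$$A_m=\sum_I\lambda^{w_I}a_Iv_I,\qquad B_m=\sum_I\lambda^{w_I}b_Iv_I.$$

The real and imaginary parts of these vectors are expectations of bounded functions of $X$.

### 4.3 CVaR Decoding

Estimate the statistics of each cell by

$$\hat a_I=\lambda^{-w_I}\operatorname{Re}\langle A_m,v_I\rangle,\qquad \hat b_I=\lambda^{-w_I}\operatorname{Re}\langle B_m,v_I\rangle.$$

Substituting these into (1) defines $\hat J(\eta)$. The decoder returns $\max_{\eta\in\mathcal G}\{\eta-\hat J(\eta)/\tau\}$, clipped to $[0,1]$. It is continuous.

### 4.4 Sketched MCTS

Fix a sketch $(\phi_h,D_h)$ for each depth $h$, rescaled to $[0,R_h]$. Each rollout reaches depth $H$ and is backed up from the bottom. An edge stores its count $T_a$ and the average of $\phi_h(r+\gamma\hat V(s'))$ over its visits. Applying $D_h$ gives its score $\hat c_a$.

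A node with $t$ completed visits has the estimate $\hat V_t=\sum_a(T_a/t)\hat c_a$. It tries each action once and afterwards maximizes

$$\hat c_a+C\,t^{1/4}T_a^{-1/2},$$

where $C>0$ is fixed. Unlike [1], we use no Thompson draw.

## 5 Theoretical Analysis

The analysis has three parts: (i) matching bounds for one edge, (ii) a reduction from nonlinear summaries to sketches, and (iii) an induction over the tree. Appendices B and C prove the first two, and Appendix D proves the third.

### 5.1 Optimal Bias at One Q-Edge

**Theorem 5.1 (Optimal bias).** *For all $N\ge1$ and $0<\tau\le1/2$,*

$$\mathcal B_{\rm det}(N,\tau)\asymp\frac{\log\big(1+\frac1{\tau\sqrt N}\big)}{N\log(1/\tau)},\qquad \mathcal B_{\rm ran}(N,\tau)\asymp\frac{\log\big(1+\frac1{\tau N}\big)}{N\log(1/\tau)}.$$

*The lower bounds already hold for finitely supported laws.*

The lower bound places a mean-preserving spread in each of about $m_*$ cells. Only the spread in the cell containing the $\tau$-quantile affects CVaR. We show that for half of the cells, the effect of that spread on the features can be cancelled by the other cells while using very little mass on its left.

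**Remark 5.2 (Histograms).** Rounding to the nearest atom changes CVaR by at most half the mesh, with no factor $1/\tau$. Conversely, any $N$-cell histogram gives at most $N$ different scores to the point masses at $0,\frac1{2N},\dots,1$. More than half of these laws then have error at least $1/(4N)$. The optimal histogram bias is therefore $\Theta(1/N)$, even for random partitions.

**Remark 5.3 (Levels above one half).** One extra coordinate can store $\mathbb EX$, and

$$\tau\,\mathrm{CVaR}_\tau(X)=\mathbb EX-(1-\tau)+(1-\tau)\,\mathrm{CVaR}_{1-\tau}(1-X).$$

Hence the optimal bias for $1/2<\tau<1$ has order $(1-\tau)\rho_\alpha(N,1-\tau)$.

### 5.2 Nonlinear Summaries

**Definition 5.4.** An *updatable $N$-summary* is a map $S$ from finitely supported laws on $[0,1]$ to $\mathbb R^N$ with two properties. First, it is continuous on the simplex over each finite set. Second, $S((1-t)P+t\delta_x)$ is determined by $S(P)$, $t\in(0,1)$ and $x$.

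**Theorem 5.5 (Nonlinearity does not help).** *Both lower bounds of Theorem 5.1 hold for scores $D(S(P))$, where $S$ is a deterministic or random updatable $N$-summary, respectively.*

### 5.3 From Q-Edges to MCTS

**Theorem 5.6 (Root error).**

*(a) Run sketched MCTS with rescaled copies of a deterministic sketch of bias $\varepsilon$. For every $n\ge1$,*

$$\mathbb E|\hat V_n(s_0)-V(s_0)|\le9R_0^2\,\varepsilon+C'n^{-1/2}.$$

*The constant $C'$ depends on the planning problem, $\tau$ and $C$, but not on the sketch. With $N$ coordinates, one can take $\varepsilon=O(\rho_{1/2}(N,\tau))$.*

*(b) There is an absolute $c>0$ with the following property. For every $H\ge1$ and every choice of $N$-sketches with continuous decoders, some depth-$H$ tree satisfies*

$$\lim_{n\to\infty}\mathbb E|\hat V_n(s_0)-V(s_0)|\ge c\,\rho_\alpha(N,\tau).$$

Part (a) allows ties between optimal actions. For a fixed problem and fixed $\tau$, it gives total error $O(n^{-1/2})$ with $O(n^{1/3})$ coordinates per edge. A histogram needs order $n^{1/2}$ cells to make its worst-case bias that small.

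### 5.4 Memory and Computation

When feature sums are stored, one sample changes $O(N)$ coordinates of the deterministic sketch and $O(\log N)$ coordinates of the random sketch. The decoder examines $M\le N^2$ thresholds.

The constructions do not rely on infinite precision. Since $\lambda^{-w_I}\le1/\tau$, the decoder is $O(\sqrt N/\tau^2)$-Lipschitz in the maximum norm. Thus $O(\log(nN/\tau))$ bits per coordinate suffice.

## 6 Discussion

The table gives the optimal bias in each regime. In the rows with $\tau=N^{-a}$, constants may depend on $a$.

| Risk level | Histogram | Deterministic sketch | Random sketch |
|---|---|---|---|
| $\tau$ fixed | $1/N$ | $N^{-3/2}$ | $N^{-2}$ |
| $0<a<1/2$ | $1/N$ | $N^{a-3/2}/\log N$ | $N^{a-2}/\log N$ |
| $a=1/2$ | $1/N$ | $1/(N\log N)$ | $N^{-3/2}/\log N$ |
| $1/2<a<1$ | $1/N$ | $1/N$ | $N^{a-2}/\log N$ |
| $a=1$ | $1/N$ | $1/N$ | $1/(N\log N)$ |
| $a>1$ | $1/N$ | $1/N$ | $1/N$ |

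At moderate risk levels, changing the features improves on CATSO's grid by a power of $N$. In the far tail, no updatable summary improves on it by more than a constant. Appendix E lists the questions that remain.

## Appendix A: Preliminaries

CVaR is monotone, commutes with translations, and is $1/\tau$-Lipschitz in the Wasserstein distance $W_1$. All three facts follow from its quantile formula. We also use the representation [12]

$$\mathrm{CVaR}_\tau(X)=\max_{\eta\in\mathbb R}\{\eta-\mathbb E(\eta-X)_+/\tau\}.\tag{2}$$

The maximum is attained whenever $\mathbb P(X<\eta)\le\tau\le\mathbb P(X\le\eta)$.

**Lemma A.1.** *The parameters of Section 3 satisfy:*

1. $(\log2)/M_*\le\rho_\alpha\le2/M_*$.
2. $N/2\le m_*\le M_*\le N^2$.
3. $\tau/(eM_*)\le N^{-\alpha}e^{-y}/m_*\le\tau/M_*$. *In particular,* $N^{-\alpha}e^{-y}\le\tau$.
4. $\rho_\alpha(1,\tau)\ge1$, *and* $\rho_\alpha(N',\tau)\le(N/N')^2\rho_\alpha(N,\tau)$ *for* $N'\le N$.

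*Proof.* Write $\chi=\tau N^\alpha$.

1. If $\chi\ge1$, then $y=1$ and $\chi\log(1+1/\chi)\in[\log2,1]$. If $\chi<1$, then $y\log2\le\log(1+1/\chi)\le2y$.
2. The lower bound follows from $y\le\max\{1,\theta\}\le2\theta$. If $\chi\le1$, then $\theta\le y+\log N\le yN$, so $M_*\le N^2$. Otherwise $M_*=\tau\theta N^{1+\alpha}\le N^2$.
3. Use $e^{-y}=\min\{1/e,\chi\}$ and $N^{-\alpha}\min\{1,\chi\}=\tau m_*/M_*$.
4. The first claim is immediate. The second follows from $\log(1+tz)\le t\log(1+z)$ for $t\ge1$. ∎

## Appendix B: Upper Bounds in Theorem 5.1

We show that the sketch of Section 4 has at most $168N$ coordinates and bias at most $1800/M_*$. This is trivial when $M_*<600$, so assume $M_*\ge600$.

**I. Dimension.** Summing geometric series and using $M\le N^2$ gives $\sum_md_m\le21N$. Level $m$ uses at most $4p\le8d_m$ real coordinates.

**II. Interference at one level.** Vectors in the same block are orthonormal. Hence

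$$\hat a_I-a_I=\sum_{I':\,w_{I'}\ne w_I}\lambda^{w_{I'}-w_I}\,a_{I'}\operatorname{Re}\langle v_{I'},v_I\rangle.\tag{3}$$

The same identity holds for $b_I$.

In the deterministic case, each inner product in (3) is a normalized quadratic Gauss sum. Its leading coefficient is nonzero modulo $p$ because $k\le p$, so its modulus is $p^{-1/2}$. In the random case, each inner product lies in $\{0,1\}$ and has mean $1/p$.

Let $I\in\mathcal I(\eta)$ and write $F(\eta)=\mathbb P(Y<\eta)$. Later blocks enter (3) with a factor at most $\lambda$. Earlier blocks have total mass at most $F(\eta)$ and enter with a factor at most $\lambda^{1-k}=\lambda/\tau$. Both $\mathbb E|\hat a_I-a_I|$ and $\mathbb E|\hat b_I-b_I|$ are therefore at most

$$p^{-\alpha}\lambda\,(1+F(\eta)/\tau).$$

Here and in the rest of this appendix, expectations of estimates are over the seed, if there is one.

If $k=1$, both errors vanish. If $k\ge2$, then $k\le2m/p$, so $\lambda\le e^{-\theta d_m/(2m)}$. By (1),

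$$\mathbb E|\hat J(\eta)-J(\eta)|\le\delta\Big(1+\frac{F(\eta)}\tau\Big),\qquad \delta:=\sum_m\frac2m\,d_m^{-\alpha}e^{-\theta d_m/(2m)}.\tag{4}$$

**III. Summing the levels.** Put $K=N^{-\alpha}e^{-y}/m_*$.

Suppose $m=m_*/u$ with $u\ge1$. Then $d_m\ge2N/\sqrt u$, and

$$\frac{\theta d_m}{2m}\ge y\sqrt u\ge y+\sqrt u-1.$$

This level contributes at most $2eKu^{3/2}e^{-\sqrt u}\le44eK/u$ to $\delta$. The values of $u$ form a geometric sequence of ratio two, so these levels contribute at most $88eK$ in total.

A level $m=m_*u$ with $u>1$ occurs only if $M_*>m_*$, in which case $y=1$. It contributes at most $2eK/\sqrt u$, and these levels total at most $7eK$. Lemma A.1(3) now gives

$$\delta\le95eK\le300\,\tau/M_*\le\tau/M.$$

**IV. Maximizing over thresholds.** Write $\psi(\eta)=\eta-J(\eta)/\tau$, define $\hat\psi$ likewise, and let $c_Y=\mathrm{CVaR}_\tau(Y)$. The lower $\tau$-quantile $\eta^*$ of $Y$ lies in $\mathcal G$ and satisfies $F(\eta^*)\le\tau$. By (2) and (4),

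$$\mathbb E\max_{\mathcal G}\hat\psi\ge\mathbb E\hat\psi(\eta^*)\ge c_Y-2/M.$$

In the random case, all terms in (3) and all coefficients in (1) are nonnegative. Thus $\hat\psi\le\psi\le c_Y$ for every seed.

In the deterministic case, we use that $Y$ is grid-valued, so $J(\eta)-J(\eta-1/M)=F(\eta)/M$ for $\eta\in\mathcal G$. Consequently,

$$\hat\psi(\eta)\le\psi(\eta-1/M)+\frac{1-F(\eta)/\tau}M+\frac{1+F(\eta)/\tau}M\le c_Y+\frac2M.$$

In both cases $\mathbb E|\max_{\mathcal G}\hat\psi-c_Y|\le2/M$. Rounding adds at most $1/M$, and clipping cannot increase the error. The bias is at most $3/M\le1800/M_*$.

**V. Exactly $N$ coordinates.** For $N\ge168$, apply the construction with parameter $\lfloor N/168\rfloor$. For smaller $N$, return $1/2$. Parts 1 and 4 of Lemma A.1 give bias $O(\rho_\alpha(N,\tau))$. ∎

## Appendix C: Lower Bounds

Throughout this appendix, set

$$m=\lceil10m_*\rceil,\qquad \beta=\frac N{N+1},\qquad \omega=\frac{\tau^{10}N}m,\qquad L=6e^y.$$

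Then $5N\le m\le12m_*\le12N\theta$. For $0\le i\le m$ and $1\le j\le m$, define

$$\omega_{ij}=\omega+\beta^{j-i}\mathbf 1\{j>i\},\qquad \sigma_{ij}=\begin{cases}\sqrt{\omega_{ij}},&j\ne i,\\ 1/L,&j=i.\end{cases}$$

These numbers do not depend on the sketch.

### C.1 Linear Relations with Little Weight on the Left

**Lemma C.1.** *Let $z_1,\dots,z_m\in\mathbb R^N$. For at least half of the indices $i\in\{1,\dots,m\}$, there is $g\in\mathbb R^m$ with*

$$\|g\|_2\le1,\qquad g_i\ge\tfrac14,\qquad \sum_j\sigma_{ij}g_jz_j=0.$$

*Proof.* Work in the span of the $z_j$, which has dimension $r\le N$. The case $r=0$ is trivial. Otherwise the matrices $\Sigma_i=\sum_j\omega_{ij}z_jz_j^\top$ are positive definite. Put $q_i=z_i^\top\Sigma_i^{-1}z_i$.

Comparing coefficients shows that $\Sigma_{i-1}\succeq\beta(\Sigma_i+z_iz_i^\top)$. Since $\beta^r\ge1/e$,

$$\det\Sigma_{i-1}\ge e^{-1}(1+q_i)\det\Sigma_i.$$

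Also $\Sigma_0\preceq(1+1/\omega)\Sigma_m\preceq(2/\omega)\Sigma_m$. Telescoping gives

$$\sum_{i=1}^m\log(1+q_i)\le m+N\log(2/\omega).$$

By Markov's inequality, at least half of the indices satisfy

$$q_i\le e^2\,(2m/N)^{2N/m}\,e^{20N\theta/m}\le e^{2+4/e}e^{2y}\le L^2.$$

Fix such an $i$ and set $c_j=\omega_{ij}z_j^\top\Sigma_i^{-1}z_i$. Then

$$\sum_jc_jz_j=z_i,\qquad \sum_jc_j^2/\omega_{ij}=q_i\le L^2.$$

Since $e^y\le2/\tau$, we have $|c_i|\le L\sqrt\omega\le12\tau^4/\sqrt5<1/2$. Define

$$g_j=\frac{\mathbf 1\{j=i\}-c_j}{2L\sigma_{ij}}.$$

The required linear relation holds. Moreover, $g_i\in[1/4,3/4]$ and $\sum_{j\ne i}g_j^2\le1/4$, so $\|g\|_2\le1$. ∎

We will need four bounds on the weights:

$$\sum_{j<i}\sigma_{ij}^2\le\tau^2N,\quad \sum_{j>i}\sigma_{ij}^2\le2N,\quad \sum_{j<i}\sigma_{ij}\le\tau N,\quad \sum_{j>i}\sigma_{ij}\le3N.\tag{5}$$

The first two follow from $m\omega=\tau^{10}N$ and $\sum_{t\ge1}\beta^t=N$. The last two follow from $m\sqrt\omega\le\tau^5N\sqrt{12\theta}\le\tau N$ and $\sum_{t\ge1}\beta^{t/2}=N+\sqrt{N(N+1)}\le2N+\frac12$.

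### C.2 The Hard Laws

Fix $i$ and nonnegative masses $\mu_1,\dots,\mu_m$ such that

$$\sum_{j\le i}\mu_j\le\tau,\qquad \sum_{j\ge i}\mu_j\le\tfrac12.\tag{6}$$

Let $t_j=(j-\frac12)/m$. For $u\in[-1,1]^m$, define

$$P_u=\pi_0\delta_0+\pi_1\delta_1+\sum_j\mu_j\Big[\frac{1+u_j}2\delta_{t_j}+\frac{1-u_j}4\big(\delta_{(j-1)/m}+\delta_{j/m}\big)\Big],$$

where

$$\pi_0=\tau-\frac{\mu_i}2-\sum_{j<i}\mu_j,\qquad \pi_1=1-\tau-\frac{\mu_i}2-\sum_{j>i}\mu_j.$$

By (6), $P_u$ is a probability law. It has mass at most $\tau$ strictly below $t_i$ and at most $1-\tau$ strictly above it. Hence $t_i$ attains the maximum in (2) for every $u$.

The mass and mean of each bracket do not depend on $u$. The function $(t_i-x)_+$ is affine on every cell except cell $i$, where its integral is $\mu_i(1-u_i)/(8m)$. Therefore

$$\mathrm{CVaR}_\tau(P_u)=\mathrm{CVaR}_\tau(P_0)+\frac{\mu_iu_i}{8m\tau},\qquad P_u\phi=P_0\phi+\sum_j\mu_ju_jz_j,\tag{7}$$

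where

$$z_j=\tfrac12\phi(t_j)-\tfrac14\phi\big(\tfrac{j-1}m\big)-\tfrac14\phi\big(\tfrac jm\big).$$

Put $s=1/(8N^\alpha)$. Lemma A.1(3) and $m\le12m_*$ give

$$\frac sL\le\frac\tau{48},\qquad \frac s{Lm\tau}\ge\frac1{576\,e\,M_*}.\tag{8}$$

### C.3 Deterministic Sketches

Take $i$ and $g$ from Lemma C.1, and set $\mu_j=s\sigma_{ij}|g_j|$. Cauchy–Schwarz, (5) and (8) give

$$\sum_{j<i}\mu_j\le\frac\tau8,\qquad \mu_i\le\frac\tau{48},\qquad \sum_{j>i}\mu_j\le\frac{\sqrt2}8.$$

Thus (6) holds.

Let $u_j=\operatorname{sign}(g_j)$. By (7), $P_u$ and $P_{-u}$ have the same feature averages, while their CVaRs differ by $\mu_i/(4m\tau)$. On one of them, the decoder errs by at least

$$\frac{\mu_i}{8m\tau}\ge\frac s{32Lm\tau}.$$

By (8) and Lemma A.1(1), this is $\Omega(\rho_{1/2})$. ∎

### C.4 Random Sketches

It suffices to find one prior on laws under which every deterministic sketch has average error $\Omega(\rho_1)$. The bound for random sketches then follows by integrating over the seed.

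Draw $i$ uniformly from $\{1,\dots,m\}$ and set $\mu_j=s\sigma_{ij}$. By (5) and (8), the three masses bounded in C.3 are now at most $\tau/8$, $\tau/48$ and $3/8$, so (6) holds. Draw $u$ independently with density

$$\nu(u)=\prod_j\cos^2(\pi u_j/2)\,\mathbf 1\{|u_j|\le1\}.$$

Fix a sketch. With probability at least $1/2$, the index $i$ admits a vector $g$ as in Lemma C.1. Condition on such an $i$.

The function $\sqrt\nu$ is Lipschitz on $\mathbb R^m$. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/2$. Hence

$$\big\|\sqrt{\nu(\cdot+g/4)}-\sqrt\nu\big\|_2\le\tfrac14\|g\cdot\nabla\sqrt\nu\|_2\le\pi/8.$$

By Cauchy–Schwarz, the total variation distance between the two densities is also at most $\pi/8$. It follows that

$$\int\min\{\nu(u),\nu(u+g/4)\}\,du\ge\tfrac12.$$

Where this minimum is positive, both $u$ and $u+g/4$ lie in the cube. By (7), the corresponding laws receive the same score, and their CVaRs differ by at least $\mu_i/(128m\tau)$. Writing $\operatorname{err}(u)$ for the absolute error on $P_u$, we obtain

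$$2\,\mathbb E[\operatorname{err}(u)\mid i]\ge\int\big(\operatorname{err}(u)+\operatorname{err}(u+g/4)\big)\min\{\nu(u),\nu(u+g/4)\}\,du\ge\frac{\mu_i}{256m\tau}.$$

Since $\mu_i=s/L$, the unconditional average error is at least $s/(1024Lm\tau)$. By (8), this is $\Omega(\rho_1)$. Theorem 5.1 follows. ∎

### C.5 Proof of Theorem 5.5

All the hard laws are supported on $\Omega=\{0,\frac1{2m},\dots,1\}$. The only property of the score used above is that equal feature averages imply equal scores. It therefore suffices, for each seed, to find $\phi:\Omega\to\mathbb R^N$ such that $P\phi=Q\phi$ implies $S(P)=S(Q)$ for laws on $\Omega$.

Write $P\sim Q$ when $S(P)=S(Q)$. By inserting atoms one at a time, we see that this relation is preserved when both laws are mixed with a common law. Consequently, if $P\sim Q$ and $P'\sim Q'$, then

$$tP+(1-t)P'\sim tQ+(1-t)P'\sim tQ+(1-t)Q'.$$

The symmetric cone $\mathcal K=\{c(P-Q):c\ge0,\ P\sim Q\}$ is thus convex. So it is a subspace of the space $\mathcal Z$ of signed measures on $\Omega$ with total mass zero.

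**Differences in $\mathcal K$ do not change $S$.** Suppose $P'-Q'=c(P-Q)$ with $P\sim Q$. First assume that $P'$ and $Q'$ have full support. For all sufficiently small $t>0$, every law on the segment between them can be written as $tQ+(1-t)R$ for some law $R$. Adding $t(P-Q)$ to it gives the equivalent law $tP+(1-t)R$. Finitely many such steps show that $Q'\sim P'$. For general $P'$ and $Q'$, mix both with the uniform law $U$ on $\Omega$ and use continuity.

**The codimension of $\mathcal K$ is at most $N$.** Otherwise, some $(N+1)$-dimensional subspace of $\mathcal Z$ meets $\mathcal K$ only at zero. Apply the Borsuk–Ulam theorem to $w\mapsto S(U+w)$ on a small sphere in that subspace. It gives $w\ne0$ with $U+w\sim U-w$. Then $2w\in\mathcal K$, a contradiction.

Choose a linear map $T:\mathcal Z\to\mathbb R^N$ with kernel $\mathcal K$, and set $\phi(x)=T(\delta_x-U)$. ∎

## Appendix D: Proof of Theorem 5.6

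### D.1 Upper Bound

Attach to each edge an independent i.i.d. sequence of reward–successor pairs. This defines the estimate $\hat V_k(s)$ and the score $\hat c_{a,k}$ after every local visit count $k$. Write $X_k=O_*(x_k)$ if $\|X_k\|_{L^p}\le C_px_k$ for all $k$ and all finite $p$, with $C_p$ independent of the sketch.

Let $\varepsilon_h=R_h\varepsilon$ and $\Gamma_H=0$, and define

$$\kappa_h=\varepsilon_h+\gamma\Gamma_{h+1},\qquad \Gamma_h=(1+1/H)\kappa_h+2\varepsilon_h.$$

Then $\Gamma_0\le3e\sum_{h<H}\gamma^h\varepsilon_h\le9R_0^2\varepsilon$. We prove by backward induction that, for every node $s$ at depth $h$,

$$E_k(s):=\big(|\hat V_k(s)-V(s)|-\Gamma_h\big)_+=O_*(k^{-1/2}).$$

This is trivial at depth $H$. Fix a node at depth $h<H$, with value $V$ and action values $Q_a$.

**I. Edges.** For action $a$, the variables $r_j+\gamma V(s_j')$ are i.i.d. Let $G$ be their distribution function and $G_l$ the empirical one after $l$ samples. Define the nondecreasing process

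$$W_a(k)=\frac1\tau\Big[R_h\max_{l\le k}l\|G_l-G\|_\infty+\sum_{s'}\sum_{l\le k}E_l(s')\Big],$$

where $s'$ ranges over the successors of $a$.

The $j$-th stored sample differs from $r_j+\gamma V(s'_j)$ by at most $\gamma\Gamma_{h+1}+E_{l_j}(s'_j)$. Here $l_j\le j$ is the child's visit count, and the pairs $(s'_j,l_j)$ are distinct. The three properties of CVaR in Appendix A and the bias bound give

$$|\hat c_{a,k}-Q_a|\le\kappa_h+W_a(k)/k.\tag{9}$$

The process $l\|G_l-G\|_\infty$ is a submartingale, and $\mathbb P(\|G_l-G\|_\infty>t)\le2e^{-2lt^2}$ by [13]. Doob's inequality and the induction hypothesis yield $W_a(k)=O_*(\sqrt k)$. Summing $p$-th moments over $k$ for $p>4$ then shows that

$$Z:=\max_a\sup_kk^{-3/4}W_a(k)=O_*(1).$$

**II. Nodes.** By (9), $\hat V_n\le V+\kappa_h+\sum_aW_a(n)/n$. For the opposite direction, let $T_a$ be the count of $a$ after $n$ visits. It suffices to show that

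$$T_a\big(V-\hat c_{a,T_a}-\Gamma_h\big)_+=O_*(\sqrt n)\quad\text{for each }a.\tag{10}$$

If $a$ is optimal, the left side is at most $W_a(n)$. If $T_a\le1$, it is at most $R_h$. So assume that $\Delta_a:=V-Q_a>0$ and $T:=T_a-1\ge1$.

The last selection of $a$ took place after $t$ completed visits, for some $t\in[T,n]$. At that moment, an optimal action with count $l$ had index at least

$$V-\kappa_h-Zl^{-1/4}+Ct^{1/4}l^{-1/2}\ge V-\kappa_h-\frac{Z^2}{4Ct^{1/4}}.$$

Since $a$ was selected,

$$V-\hat c_{a,T}\le\kappa_h+\frac{Z^2}{4CT^{1/4}}+\frac{Cn^{1/4}}{\sqrt T}.\tag{11}$$

Set

$$\zeta=\frac{Z+Z^2/(4C)}{T^{1/4}}+\frac{Cn^{1/4}}{\sqrt T}+\frac{R_h}{\tau T}.$$

Combining (9) and (11) gives $\Delta_a\le2\kappa_h+\zeta$. One more sample moves the empirical law by at most $R_h/T$ in $W_1$, so it moves the score by at most $2\varepsilon_h+R_h/(\tau T)$. Hence

$$V-\hat c_{a,T_a}\le\kappa_h+2\varepsilon_h+\zeta.$$

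There are two cases.

- If $\zeta\le\Delta_a/(2H+1)$, then $\Delta_a\le2\kappa_h+\zeta$ forces $\zeta\le\kappa_h/H$. The left side of (10) is zero.
- Otherwise, the definition of $\zeta$ gives $T\le C''(\sqrt n+Z^8)$, where $C''$ depends only on $\Delta_a$, $H$, $\tau$ and $C$. The left side of (10) is at most $R_h(T+1)$.

This proves (10) and completes the induction. Part (a) follows at the root. ∎

### D.2 Lower Bound

Take a path of length $H$ with one action per node. Give the first edge the reward law $P$, and give all later edges reward zero. Then $V(s_0)=\mathrm{CVaR}_\tau(P)$.

For each seed, the estimate at the root's child is a number $v$ that depends on neither $P$ nor the visit count. By the law of large numbers and the continuity of $D_0$,

$$\hat V_n(s_0)\longrightarrow D_0\big(P\phi_0(\cdot+\gamma v)\big)\quad\text{almost surely.}$$

The limit is a function of $N$ feature averages of $P$, so the lower bounds of Appendix C apply to it. Bounded convergence proves part (b). ∎

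## Appendix E: Limitations

**Order-dependent methods.** The lower bounds concern summaries of the empirical law. They do not cover adaptive grids, particle merging, or stochastic approximation of (2). The last of these can be consistent on i.i.d. samples with a constant number of registers.

**Depth and randomness.** For deterministic sketches, the two parts of Theorem 5.6 differ by a factor of order $R_0^2$, and we do not determine the optimal depth dependence. The upper bound for random sketches is proved for a single edge and a law independent of the seed. We do not claim it for a whole tree.

**Constants.** The absolute constants are large and have not been optimized. We report no experiments and claim no advantage at small $N$.
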